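\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\kin}{k_{\textup{in}}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The optimal rate of quantized average consensus\\ with generic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the average consensus iteration $x(t+1)=x(t)+K\hat x(t)$ can converge when each of $N$ agents broadcasts one of $M$ symbols per step through a dynamic encoder/decoder. On every strongly connected graph, and for almost all doubly stochastic weights, the infimum of the asymptotic rates at which states and estimates converge is $M^{-N/(2N-1)}$. The lower bound holds for all weights. The schemes which approach it are designed from exact knowledge of $K$.
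\end{abstract}

\section{Introduction}
When agents compute an average over digital links, two things may slow them down: the graph, and the number of bits they can send. Carli, Fagnani, Frasca and Zampieri \cite{CFFZ} defined a general class of encoding-decoding schemes for this problem, in which a given consensus controller $K$ acts on estimates of the states. They analyzed one member of the class, the zooming-in/zooming-out scheme. Their theorem makes states and estimates converge at any rate above the essential spectral radius $\rho$ of $I+K$, with an alphabet which grows with the number $N$ of agents. In their simulations, however, a few symbols were enough to beat $\rho$. This led them to ask which index of the graph governs the speed, and how the speed scales with $N$.

In this work we answer these questions for the best scheme in their class, with generic weights. If the alphabet has $M\ge2$ symbols, the optimal asymptotic rate of states and estimates is
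\[
M^{-N/(2N-1)} .
\]
Whatever the weights, no scheme does better outside a null set of initial conditions. Conversely, on every strongly connected graph and for almost all weights, this value can be approached by schemes which converge from every initial condition. Thus, for generic weights, neither $\rho$ nor the topology affects the optimal rate, and one bit per step gives a rate below $1/\sqrt2$ on a network of any size.

The result identifies a limit, rather than a practical algorithm. The coders are designed centrally, differ from agent to agent, use exact arithmetic, and have long transients.

\subsection{Related works}
The zooming technique comes from \cite{BL}, and dynamic coding for consensus was developed further in \cite{CBZ,BZ,LFXZ,Thanou}. The closest result to ours is due to Li, Fu, Xie and Zhang \cite{LFXZ}, who tune the gain of $K$ and obtain exponential convergence with a fixed alphabet on undirected graphs. With $2k+1$ levels their rate behaves for large $N$ as $\exp\bigl(-k(\lambda_2/\lambda_N)^2/(2\sqrt N)\bigr)$, where $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues; see \cite{Lei} for an extension. The guarantees for compressed gossip \cite{KSJ} and for accelerated averaging \cite{Ol} also tend to $1$ on large rings. Lower bounds are known for smooth updates without memory \cite{OT}, and for general protocols through cut sets \cite{ASD}. To our knowledge, the optimal rate for the class of \cite{CFFZ} had not been determined.

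If agents may run arbitrary programs, they can avoid the dependence on $\rho$ by pipelining partial sums along spanning trees; see \cite{ZS} for bounds in that setting. This does not settle our problem, in which the update is prescribed and an agent's coder remembers only what it has broadcast. As Remark~\ref{rem:poisson} explains, the agents are then forced to solve a linear system with matrix $K$.

Our lower bound refines the volume argument of data rate theorems \cite{TM}. Our construction borrows from real interference alignment \cite{MOMK,NW,SA} the use of rationally independent directions, and of a large box of monomials in the gains. In \cite{SA} such monomials serve to undo a channel matrix in a distributed way. Solving a linear system one coefficient at a time is analogous to $p$-adic lifting \cite{Dixon}, and sharing the work among $N$ roots is customary in all-reduce algorithms \cite{ZS}.

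\subsection{Outline}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:schemes} describes the class of schemes and proves the lower bound. The construction and the main theorem are in Section~\ref{sec:algo}. Section~\ref{sec:examples} treats two examples, and Section~\ref{sec:outro} lists what remains open.

\section{Average consensus}\label{sec:problem}
Let $\G=(V,E)$ be a strongly connected directed graph without loops, with $V=\{1,\dots,N\}$ and $N\ge2$. If $(i,j)\in E$, then $i$ can transmit to $j$, and is called an in-neighbor of $j$. Let $\KK$ be the linear space of $N\times N$ matrices $K$ with zero row and column sums, such that $K_{ji}=0$ whenever $i\neq j$ and $(i,j)\notin E$. If $\G$ is undirected, $\KK_s$ denotes the subspace of symmetric matrices. Both spaces carry their own Lebesgue measure.

\begin{definition}[Admissible controller]
A matrix $K\in\KK$ is \emph{admissible} if $I+K$ is doubly stochastic and $K_{ji}>0$ for all $(i,j)\in E$.
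\end{definition}

The admissible matrices have nonempty interior in $\KK$, and the symmetric ones in $\KK_s$. For an admissible $K$ we write $L=-K$. By strong connectivity, the kernel of $L$ is spanned by the vector $\1$ of ones, and its range is $\1^\perp$. The states evolve as
\begin{equation}\label{eq:evol}
x(t+1)=x(t)+K\hat x(t),\qquad x(0)=x_0\in\R^N,
\end{equation}
where $\hat x_j(t)$ is an estimate of $x_j(t)$ shared by $j$ and its out-neighbors. We write $\ave(x)=\frac1N\sum_jx_j$. The update preserves the average $\xave=\ave(x_0)$, and the goal is to drive $x(t)$ to $\xave\1$. Throughout, $\|\cdot\|$ is the maximum norm.

\section{Encoding-decoding schemes}\label{sec:schemes}
As in \cite[Section 3]{CFFZ}, the estimates are produced by
\begin{equation}\label{eq:coder}
\left\{
\begin{array}{rcl}
\xi_j(t+1)&=&F_j(\xi_j(t),s_j(t))\\
s_j(t)&=&Q_j(\xi_j(t),x_j(t))\\
\hat x_j(t)&=&H_j(\xi_j(t),s_j(t)),
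\end{array}\right.
\end{equation}
where $\xi_j(0)$ is fixed and the symbol $s_j(t)$ lies in an alphabet of size $M\ge2$. The state spaces and the maps are arbitrary, except that each $Q_j(\xi,\cdot)$ is Borel measurable. We call such a collection of coders an \emph{$M$-ary scheme}. The zooming scheme of \cite{CFFZ} with parameter $m$ is an example, with $M=m+2$.

\begin{definition}[Convergence rate]
The \emph{rate} of a scheme from $x_0$ is
\[
r(x_0)=\limsup_{t\to\infty}\bigl(\|x(t)-\xave\1\|+\|\hat x(t)-\xave\1\|\bigr)^{1/t}.
\]
The \emph{state rate} $r_{\rm st}(x_0)$ is defined in the same way, without the second term. The \emph{optimal rate} $r^*(K,M)$ is the infimum of $\sup_{x_0}r(x_0)$ over all $M$-ary schemes.
\end{definition}

The convergence theorem of \cite{CFFZ} concerns both states and estimates, so it is $r(x_0)$ that we optimize. Call $(s_j(0),\dots,s_j(t-1))$ the \emph{transcript} of $j$ at time $t$, and $w_j(t)=\sum_{\tau<t}\hat x_j(\tau)$ its \emph{displacement}. Then
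\begin{equation}\label{eq:displ}
x(t)=x_0-Lw(t).
\end{equation}
Both $\hat x_j(t-1)$ and $w_j(t)$ are functions of the transcript of $j$ at time $t$. Conversely, we may take $\xi_j$ to be the transcript itself. Then $s_j(t)$ can be any Borel function of the transcript and of $x_j(t)$, and $w_j(t)$, for $t\ge1$, can be any function of the transcript.

\begin{remark}[Two tasks]\label{rem:poisson}
By \eqref{eq:displ}, the states converge only if $w(t)$ approximately solves $Lw=x_0-\xave\1$. Hence the transcripts must describe the solution, which has $N-1$ degrees of freedom. If the estimates converge too, each of the $N$ transcripts must also describe $\xave$. So $N$ transcripts have to carry $2N-1$ numbers.
\end{remark}

The next lemma makes this count rigorous.

\begin{lemma}[Counting]\label{lem:count}
Fix an admissible $K$ and an $M$-ary scheme. Let $B_1,\dots,B_h$ be disjoint nonempty sets of agents, whose union $B$ has $D$ elements, and fix $b_0\in B$. For $x\in\R^N$ let $v(x)$ solve $Lv=x-\ave(x)\1$ with $v_{b_0}=0$. Let $U\subseteq\R^N$ be an affine subspace which is mapped onto $\R^D$ by
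\[
\Phi(x)=\bigl(\ave(x),\,(v_b(x))_{b\in B\setminus\{b_0\}}\bigr).
\]
For $a\le h$ and $t\ge1$, let $g_{a,t}$ be a real function of the transcripts of $B_a$ at time $t$. Let $0<r<1$, and suppose that
\[
\|x(t)-\xave\1\|+\max_a|g_{a,t}-\xave|=O(r^t)
\]
for each $x_0$ in a set of positive measure in $U$. Then $r\ge M^{-D/(D+h-1)}$.
\end{lemma}

\begin{proof}
By countable additivity, there are a bounded Borel set $\XX\subset U$ of measure $|\XX|>0$ and a constant $C_0$ such that the left-hand side is at most $\varepsilon=C_0r^t$ for all $x_0\in\XX$ and $t\geq1$. Take $t$ so large that $\varepsilon\le1$. All constants below are independent of $t$.

Partition $\R$ into half-open intervals $J$ of length $\varepsilon$, and let $\XX_J$ consist of the points of $\XX$ whose average lies in $J$. Only $O(1/\varepsilon)$ of these sets are nonempty. Each has measure $O(\varepsilon)$, because the average is not constant on $U$. Let $n_a(J)$ be the number of joint transcripts of $B_a$ at time $t$ which arise from $\XX_J$. A joint transcript determines $g_{a,t}$, so it arises from at most three intervals. Hence
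\begin{equation}\label{eq:three}
\sum_Jn_a(J)\le3M^{|B_a|t}.
\end{equation}
Next, $L(v(x_0)-w(t))=x(t)-\xave\1$ by \eqref{eq:displ}, and so on $\XX$
\[
v_b(x_0)=w_b(t)-w_{b_0}(t)+O(\varepsilon).
\]
Thus $\Phi$ maps the points of $\XX_J$ with given transcripts on $B$ into a cube of side $O(\varepsilon)$. Since $\Phi$ is affine and onto, and $\XX$ is bounded, these points have measure $O(\varepsilon^D)$. Therefore
\begin{equation}\label{eq:cells}
|\XX_J|=O\Bigl(\varepsilon^D\prod_{a=1}^hn_a(J)\Bigr).
\end{equation}
Call $J$ heavy if $n_a(J)>\Lambda\varepsilon M^{|B_a|t}$ for some $a$. By \eqref{eq:three}, at most $3h/(\Lambda\varepsilon)$ intervals are heavy. For a large constant $\Lambda$ they account for at most half the measure of $\XX$. Summing \eqref{eq:cells} over the other intervals gives $|\XX|/2=O(\varepsilon^{D+h-1}M^{Dt})$. Letting $t\to\infty$, we obtain $r^{D+h-1}M^D\ge1$.
\end{proof}

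\begin{theorem}[Lower bound]\label{th:lower}
Consider any admissible $K$ and any $M$-ary scheme.
\begin{enumerate}
\item For almost every $x_0$, it holds $r(x_0)\ge M^{-N/(2N-1)}$.
\item Let agents $j_1,\dots,j_h$ have in-neighbor sets $B_1,\dots,B_h$, and suppose that the sets $B_a\cup\{j_a\}$ are pairwise disjoint. Let $D=\sum_a|B_a|$. Then $r_{\rm st}(x_0)\ge M^{-D/(D+h-1)}$ for almost every $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If either claim fails, there are a number $r$ below the claimed bound and a Borel set of positive measure on which the corresponding errors are $O(r^t)$.

For the first claim, apply Lemma~\ref{lem:count} with $U=\R^N$, $B_j=\{j\}$ and $g_{j,t}=\hat x_j(t-1)$. Here $D=h=N$ and $\Phi$ is bijective, so we get a contradiction.

For the second claim, Fubini's theorem allows us to fix the initial states of $j_1,\dots,j_h$ so that the set has positive measure in the resulting affine subspace $U$. On $U$, the transcripts of $B_a$ at time $t$ determine $x_{j_a}(t)$, by induction on $t$. We can thus take $g_{a,t}=x_{j_a}(t)$. It remains to check that $\Phi$ maps $U$ onto $\R^D$. Given $c\in\R$ and $(v_b)_{b\in B}$ with $v_{b_0}=0$, extend $v$ to $V$ in such a way that $(Lv)_{j_a}=-c$ for every $a$. This is possible, since each equation involves only $B_a$ and the free entry $v_{j_a}$, whose coefficient is positive. Then $x=Lv+c\1$ vanishes at every $j_a$, so it is parallel to $U$, and $\Phi(x)$ has the prescribed value.
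\end{proof}

On a directed ring the second claim applies with $D=h=\lfloor N/2\rfloor$, and the bound tends to $M^{-1/2}$ as $N$ grows. So even if the estimates are not required to converge, no rate below $M^{-1/2}$ is possible on all graphs.

\section{An optimal zooming strategy}\label{sec:algo}
To match Theorem~\ref{th:lower}, the agents must solve $Lw=x_0-\xave\1$ while broadcasting little more than the digits of the solution and of the average. We first show how they can exchange integers through \eqref{eq:evol}. We then choose a number system in which the linear system becomes triangular, up to a negligible fraction of the digits.

\subsection{Sending integers through the controller}
A \emph{summation protocol} with modulus $q\ge2$, resolution $\eta>0$ and $R$ rounds is a procedure of the following kind. Agent $j$ has an input $X_j\in\eta\Z$ and a \emph{record}, initially empty. In each round:
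\begin{enumerate}
\item every agent $i$ chooses, for each out-neighbor $j$, a message $m_{ij}\in\Z/q\Z$ as a function of its record alone;
\item every agent $j$ appends to its record one element of $\Z/q\Z$, which is a function of its record, of $X_j$, and of the sum $\sum_im_{ij}$ over its in-neighbors.
\end{enumerate}
At the end, agent $j$ outputs a real number $W_j$, which is a function of its record.

\begin{lemma}[Emulation]\label{lem:emul}
Given an admissible $K$ and a summation protocol, let
\begin{equation}\label{eq:T}
T=(R+2)\bigl(\lceil\log_M8q\rceil+1\bigr).
\end{equation}
There is an $M$-ary scheme which, from any state $y\in\R^N$, executes the protocol in $T$ steps on inputs with $|X_j-y_j|\le\eta/2$. The record of each agent is a function of its own transcript. The state is $y-LW$ at time $T$, and is within $\eta/2$ of $y$ at all earlier times.
\end{lemma}

\begin{proof}
Divide time into $R+2$ slots of equal length. In all steps of a slot but the last, the decoders output zero, so the state is constant. Meanwhile each agent can spell out the value of any Borel function of its state and earlier symbols which takes at most $8q$ values. In the last step, it can change its displacement to any value determined by its transcript.

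Let $\mathbb F$ be the countable field generated by the entries of $K$, and let $u_1,\dots,u_N\in\R$ be linearly independent over $\mathbb F$. To send the messages $m_{ij}\in\{0,\dots,q-1\}$, agent $i$ takes the displacement
\[
w_i=\gamma\sum_{j:(i,j)\in E}\frac{m_{ij}u_j}{K_{ji}},
\]
with $\gamma>0$ to be chosen. Agent $j$ knows $K_{jj}w_j$. Subtracting it from its state, it obtains
\[
Y_j=y_j+\gamma(\mu_ju_j+g),\qquad\mu_j=\sum_im_{ij}\in\{0,\dots,Nq\},
\]
where $g$ lies in a fixed finite set $\Gamma_j\subset\sum_{k\ne j}\mathbb Fu_k$. Choose $\gamma$ so small that, for all possible messages, both $Y_j$ and the state of $j$ differ from $y_j$ by less than $\eta/2$.

The additive group generated by $\Gamma_j$ has a basis $g_1,\dots,g_f$ over $\Z$, and the numbers $u_j,g_1,\dots,g_f$ are linearly independent over $\mathbb Q$. By Kronecker's theorem \cite{Cassels}, the real multiples of a vector with rationally independent entries are dense modulo $1$. So some multiple $\theta_j(u_j,g_1,\dots,g_f)$ is as close as we wish to $(1/q,0,\dots,0)$ modulo $1$. In particular we can arrange that
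\begin{equation}\label{eq:kron}
\dist\Bigl(\theta_j(\mu u_j+g)-\frac\mu q,\ \Z\Bigr)<\frac1{8q}
\qquad\forall\,\mu\in\{0,\dots,Nq\},\ g\in\Gamma_j .
\end{equation}

Let $X_j$ be the point of $\eta\Z$ nearest to $y_j$, with ties broken upwards. In the first two slots the state is $y$. In the first, agent $j$ spells out the parity of $X_j/\eta$. In the second, it spells out the fractional part of $\theta_jy_j/\gamma$, rounded down to a multiple $\beta_j$ of $1/(8q)$. It then takes the displacement for the first round.

Each of the other slots executes one round. Since $|Y_j-X_j|<\eta$, agent $j$ recovers $X_j$ from $Y_j$ and the parity. By \eqref{eq:kron}, the number $\theta_jY_j/\gamma-\beta_j$ is within $1/(4q)$ of $\mu_j/q$ modulo $1$, so the agent also recovers $\mu_j$ modulo $q$. It can therefore spell out the new entry of its record. It then takes the displacement for the next round, or the displacement $W_j$ after the last round.
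\end{proof}

\subsection{Expansions in the cycle weights}
For a directed cycle $C_k$ of $\G$, let $\pi_k(j)$ be the predecessor of $j$ on $C_k$. Define $L_k$ by $(L_kw)_j=w_j-w_{\pi_k(j)}$ if $j\in C_k$, and $(L_kw)_j=0$ otherwise.

These matrices span $\KK$. Indeed, the off-diagonal entries identify $\KK$ with the space of circulations on $\G$. The sum of all directed cycles is positive on every edge, so every circulation is a difference of two nonnegative ones, and a nonnegative circulation decomposes into directed cycles. Fix cycles $C_1,\dots,C_p$ whose matrices form a basis. They cover every edge, and
\[
L=\sum_{k=1}^pz_kL_k
\]
defines linear coordinates $z\in\R^p$ on $\KK$. For $\KK_s$ we use instead the basis given by the cycles of length two. What follows applies to both cases.

Take $n\ge\max\{N,3\}$, and let $\I=\{0,\dots,n-1\}^p$ and $d=n^p$. For $\alpha\in\Z^p$ write $z^\alpha=\prod_kz_k^{\alpha_k}$. Given an integer $A\ge2$, set
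\[
\delta=A^{2-d}.
\]
Let $\Omega_A$ be the set of $z\in\R^p$ with nonzero entries which have the following property: for every $k\le p$ and $X\in[-2,2]$ there are integers $b(\alpha)$ with
\begin{equation}\label{eq:expand}
\Bigl|X-z_k\sum_{\alpha\in\I}b(\alpha)z^\alpha\Bigr|<\delta,\qquad|b(\alpha)|\le A .
\end{equation}
Thus $d$ digits of size $A$ give almost the precision of an expansion in base $A$.

\begin{lemma}[Expansion]\label{lem:expand}
For fixed $n$, each $\Omega_A$ is open, and almost every $z$ belongs to $\Omega_A$ for all large $A$.
\end{lemma}

\begin{proof}
The maximum over $k$ and $X$ of the smallest error in \eqref{eq:expand} is continuous in $z$, so $\Omega_A$ is open.

We use a theorem of Kleinbock and Margulis \cite[Theorem A]{KM}. If $f_1,\dots,f_e$ are real analytic on $\R^p$ and $1,f_1,\dots,f_e$ are linearly independent over $\R$, then for almost every $z$ and every $\sigma>0$ the inequality
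\[
\Bigl|b_0+\sum_{i=1}^eb_if_i(z)\Bigr|\le\bigl(\max_{i\ge1}|b_i|\bigr)^{-e-\sigma}
\]
has finitely many integer solutions with $(b_1,\dots,b_e)\ne0$. Apply it to the $d-1$ nonconstant monomials $z^\alpha$, $\alpha\in\I$, and fix such a $z$ with nonzero entries. For $b\in\R^\I$, write $\ell(b)=\sum_\alpha b(\alpha)z^\alpha$ and $|b|'=\max_{\alpha\ne0}|b(\alpha)|$. No solution has $\ell(b)=0$, since its multiples would be solutions too. So for every $\sigma>0$ there is $c_\sigma>0$ such that
\begin{equation}\label{eq:KM}
|\ell(b)|\ge c_\sigma(|b|')^{1-d-\sigma}\qquad\forall\,b\in\Z^\I\text{ with }|b|'>0 .
\end{equation}

For $\kappa>1$ consider the norm
\[
\|b\|_\kappa=\max\{|b|'/\kappa,\ \kappa^{d-1}|\ell(b)|\},
\]
whose unit ball has volume $2^d$. Let $\lambda_1\le\dots\le\lambda_d$ be the successive minima of $\Z^\I$ in this norm. A nonzero integer vector of norm at most $1$ has $0<|b|'\le\kappa$, so \eqref{eq:KM} gives $\lambda_1\ge\min\{1,c_\sigma\kappa^{-\sigma}\}$. Minkowski's second theorem \cite{Cassels} gives $\lambda_1\cdots\lambda_d\le1$. As $\sigma$ is arbitrary, $\lambda_d\le\lambda_1^{1-d}\le\kappa^{o(1)}$ when $\kappa\to\infty$.

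Every point of $\R^\I$ is within $d\lambda_d$ of an integer vector: write it in terms of $d$ independent integer vectors of norm at most $\lambda_d$, and round the coefficients. Apply this to the point which equals $X/z_k$ at $\alpha=0$ and vanishes elsewhere. We obtain $b\in\Z^\I$ with
\[
|b|'\le\kappa^{1+o(1)},\qquad|\ell(b)-X/z_k|\le\kappa^{1-d+o(1)},
\]
and hence also $|b(0)|\le\kappa^{1+o(1)}$, uniformly in $k$ and $X$. Finally take $\kappa=A^{1-1/d}$. Since $(d-1)(1-1/d)>d-2$, condition \eqref{eq:expand} holds for large $A$.
\end{proof}

Multiplication by $z_k$ only shifts the digits of an expansion. This allows us to solve the linear system by substitution. Fix an agent $o$, the \emph{root}. Since the cycles cover $\G$, we can renumber them so that $o\in C_1$ and each later cycle meets an earlier one. This does not affect $\I$ or $\Omega_A$. Let $k(j)$ be the index of the first cycle containing $j$. Let $\partial\I$ be the set of $\alpha\in\I$ with some entry equal to $0$ or $n-1$, so that $|\partial\I|\le2pn^{p-1}$.

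\begin{lemma}[One-pass solution]\label{lem:solve}
Let $z$ have nonzero entries. Suppose that each agent $j$ can compute from its input integers $b_j(\alpha)$, $\alpha\in\I$, of modulus at most $A$, and let
\begin{equation}\label{eq:yo}
y^o_j=z_{k(j)}\sum_{\alpha\in\I}b_j(\alpha)z^\alpha .
\end{equation}
There is a constant $\Gamma$, independent of $A$ and $z$, such that $d+N$ rounds with any modulus $q>2\Gamma A$ achieve the following. Each agent $j\ne o$ records integers $\omega_j(\alpha)$, $\alpha\in\I$, and the root records $d$ integers. Set $W^o_o=0$ and $W^o_j=\sum_\alpha\omega_j(\alpha)z^\alpha$ for $j\ne o$. Then the residual
\[
\Delta^o=LW^o-y^o
\]
is a function of the $d$ integers of the root and of the $\omega_j(\alpha)$ with $\alpha\in\partial\I$.
\end{lemma}

\begin{proof}
Call $\pi_{k(j)}(j)$ the parent of $j\ne o$. Passing repeatedly to the parent, we move backwards along $C_{k(j)}$ until we meet $o$ or an earlier cycle. Hence we reach $o$, after a number $\dep(j)\in\{1,\dots,N-1\}$ of moves.

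Set $\omega_o=0$, and extend all $\omega_j$ and $b_j$ by zero outside $\I$. Denoting the unit vectors of $\Z^p$ by $e_k$, define
\begin{equation}\label{eq:a}
a_j(\alpha)=\sum_{k:\,j\in C_k}(\omega_j-\omega_{\pi_k(j)})(\alpha-e_k+e_{k(j)}),\qquad\alpha\in\Z^p .
\end{equation}
Collecting monomials in $\sum_kz_kL_kW^o$ gives
\begin{equation}\label{eq:res}
\Delta^o_j=z_{k(j)}\sum_{\alpha\in\Z^p}\bigl(a_j(\alpha)-b_j(\alpha)\bigr)z^\alpha .
\end{equation}
We choose the $\omega_j$ so that
\begin{equation}\label{eq:match}
a_j(\alpha)=b_j(\alpha)\qquad\forall\,j\ne o,\ \alpha\in\I .
\end{equation}
The map $\nu(\alpha)=\sum_k\alpha_kn^{k-1}$ is a bijection from $\I$ to $\{0,\dots,d-1\}$. Agent $j\ne o$ solves \eqref{eq:match} for $\omega_j(\alpha)$, whose coefficient is $1$, and records it in round $\nu(\alpha)+\dep(j)$. Let us check that the other terms of \eqref{eq:a} are available by then.
\begin{description}
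\item[$k=k(j)$.] The parent's value at $\alpha$ is zero if the parent is $o$. Otherwise it was recorded in the preceding round.
\item[$k>k(j)$.] The values at $\alpha'=\alpha-e_k+e_{k(j)}$ vanish unless $\alpha'\in\I$. In that case $\nu(\alpha')\le\nu(\alpha)-(n-1)$, so they were recorded by round $\nu(\alpha')+N-1\le\nu(\alpha)$.
\end{description}
Agent $j$ finds its own terms in its record, and receives the sum of the others from its in-neighbors. In the same way, the root records $a_o(\alpha)-b_o(\alpha)$ in round $\nu(\alpha)+N$. Unused messages and entries are zero.

All recorded numbers are integer linear combinations of the $b_i(\alpha)$, with coefficients independent of $A$ and $z$. So they are bounded by $\Gamma A$ for some $\Gamma$, and are determined by their residues modulo $q$.

In \eqref{eq:res}, the terms with $\alpha\in\I$ vanish for $j\ne o$, and have been recorded for $j=o$. If $\alpha\notin\I$, then $b_j(\alpha)=0$, and any index $\alpha-e_k+e_{k(j)}$ which lies in $\I$ lies in $\partial\I$. This proves the claim.
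\end{proof}

\subsection{The algorithm}
Let $K$ be admissible, with coordinates $z\in\Omega_A$. Take an integer $\Gamma\ge N$ which is valid in Lemma~\ref{lem:solve} for every root. Consider the following summation protocol, with modulus $q=2\Gamma A+1$ and resolution $\eta=\delta^N$.

\begin{description}
\item[Range test.] In the first round, agent $j$ records $1$ if $|X_j|>2$, and $0$ otherwise. In each of the next $N-1$ rounds it sends its last entry, and records $1$ if this entry or the received sum is nonzero, and $0$ otherwise. As $q>N$, all agents learn whether some input is out of range. If so, they record zeros in all remaining rounds and output $W=0$.

\item[Solution.] Agent $j$ applies \eqref{eq:expand} to $X_j$, then to the remainder divided by $\delta$, and so on, $N$ times, choosing the digits by a fixed rule. It obtains numbers $y_j^1,\dots,y_j^N$, with $y^o_j$ of the form \eqref{eq:yo} for the root $o$, such that
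\[
|X_j-\tilde y_j|<\delta^N,\qquad\text{where }\ \tilde y=\sum_{o=1}^N\delta^{o-1}y^o .
\]
The agents run Lemma~\ref{lem:solve} for $o=1,\dots,N$ in turn. This takes $N(d+N)$ rounds.

\item[Exchange.] Agent $i$ lists the $d$ integers it recorded as a root, and its values on $\partial\I$ from the other runs. The list is padded with zeros to length $d'=d+2pNn^{p-1}$. The lists are spread in $d'+N$ blocks of $N-1$ rounds. In block $\tau$, agent $j$ devotes one round to each $i\ne j$, and copies item $\tau+1-\dist(i,j)$ of the list of $i$, if it exists. The item is sent by the predecessor of $j$ on a shortest path from $i$, which already has it, while the other in-neighbors send $j$ zero.

\item[Output.] Every record now determines all the residuals $\Delta^o$. Hence it determines $\ave(y^o)=-\ave(\Delta^o)$, and the vector $Z^o$ with zero average such that $LZ^o=\Delta^o-\ave(\Delta^o)\1$. Agent $j$ outputs
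\[
W_j=\sum_{o=1}^N\delta^{o-1}(W^o_j-Z^o_j).
\]
\end{description}

The number of rounds does not depend on $A$ or $z$. As $n\to\infty$, it is
\begin{equation}\label{eq:R}
R=N+N(d+N)+(N-1)(d'+N)=(2N-1)d+O(d/n).
\end{equation}
Suppose that the protocol is executed from a state $y$ through Lemma~\ref{lem:emul}, and that the range test is passed. For each $o$,
\[
y^o-L(W^o-Z^o)=-\Delta^o+LZ^o=\ave(y^o)\1 .
\]
So $\tilde y-LW=\ave(\tilde y)\1$, and the final state satisfies
\begin{equation}\label{eq:contract}
\|y-LW-\ave(\tilde y)\1\|=\|y-\tilde y\|\le\kin,\qquad\text{where }\ \kin=2\delta^N .
\end{equation}
Moreover, $\ave(\tilde y)$ is a function of the transcript of any single agent.

The scheme repeats this procedure in epochs of $T$ steps. All coders keep the same center $c$ and scaling factor $l$, initially $c=0$ and $l=1$. In each epoch they execute the protocol on the normalized state $y=(x-c\1)/l$. When the decoder of Lemma~\ref{lem:emul} would output $\hat y_j$, the actual estimate is $\hat x_j=c+l\hat y_j$. Since $K\1=0$, the normalized state obeys \eqref{eq:evol} with estimates $\hat y$. At the end of the epoch,
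\[
(c,l)\ \leftarrow\
\begin{cases}
(c+l\ave(\tilde y),\ \kin l)&\text{if the range test was passed,}\\
(c,\ 2l)&\text{otherwise.}
\end{cases}
\]
Both $c$ and $l$ are functions of each agent's own transcript, so this is an $M$-ary scheme of the form \eqref{eq:coder}.

\begin{theorem}[Optimal rate]\label{th:main}
Let $\G$ be strongly connected, $M\ge2$, and $M^{-N/(2N-1)}<r<1$. There is an open set $\Omega\subseteq\KK$ of full measure such that every admissible $K\in\Omega$ has an $M$-ary scheme with $r(x_0)\le r$ for all $x_0\in\R^N$. Consequently, for almost every admissible $K$,
\[
r^*(K,M)=M^{-N/(2N-1)} .
\]
If $\G$ is undirected, both statements also hold within $\KK_s$.
\end{theorem}

\begin{proof}
For fixed $n$, we have $\kin=2A^{-N(d-2)}$ and $q=2\Gamma A+1$. By \eqref{eq:T},
\[
\lim_{A\to\infty}\kin^{1/T}=M^{-N(d-2)/(R+2)} .
\]
By \eqref{eq:R}, the right-hand side tends to $M^{-N/(2N-1)}$ as $n\to\infty$. So we can fix $n$, and then $A_0$, both independent of $z$, such that $\kin^{1/T}\le r$ for all $A\ge A_0$. By Lemma~\ref{lem:expand}, the set $\Omega=\bigcup_{A\ge A_0}\Omega_A$ is open and has full measure. For an admissible $K$ in $\Omega$, use the scheme above with some $A\ge A_0$ such that $z\in\Omega_A$.

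The range test is passed whenever $\|y\|\le1$. An epoch in which it fails restores $x$ and doubles $l$. So from any $x_0$ the test is eventually passed. By \eqref{eq:contract}, all later epochs start with $\|y\|\le1$, and each of them multiplies $l$ by $\kin$. Hence the scaling factor at time $t$ is $O(r^t)$.

During these epochs, $|\xave-c|\le l$ because the average is preserved, and $\|x(t)-c\1\|\le2l$ by Lemma~\ref{lem:emul}. The normalized estimates depend only on the symbols of the current epoch, so they range over a fixed finite set. Thus $\|\hat x(t)-c\1\|=O(l)$ as well, and $r(x_0)\le r$.

Finally, intersect the sets $\Omega$ along a sequence of values of $r$ decreasing to $M^{-N/(2N-1)}$, and use Theorem~\ref{th:lower} for the opposite inequality.
\end{proof}

\section{Examples}\label{sec:examples}
Theorem~\ref{th:main} has two limitations: it may miss a particular choice of weights, and it is asymptotic in time. We examine each on an example.

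\subsection{Rings}
The main example in \cite{CFFZ} is the undirected ring with maximum degree weights, for which $\rho=1-\Theta(N^{-2})$. Theorem~\ref{th:main} does not tell us whether these weights are exceptional. However, one more pass gives a rate bounded away from $1$ uniformly in $N$.

\begin{proposition}[Maximum degree ring]\label{prop:ring}
On the undirected ring with $N\ge3$ agents and all edge weights equal to $1/3$,
\[
M^{-N/(2N-1)}\le r^*(K,M)\le M^{-N/(3N-1)}<M^{-1/3}.
\]
\end{proposition}

\begin{proof}
The first inequality follows from Theorem~\ref{th:lower}. For the second, we replace \eqref{eq:yo} by the ordinary expansion $y^o_j=\sum_{\alpha=0}^{d-1}b_j(\alpha)A^{-\alpha}$. With integers $|b_j(\alpha)|\le A$, it approximates any number in $[-2,2]$ with error less than $\delta$.

We replace Lemma~\ref{lem:solve} as follows. Number the agents along the ring so that the root is $0\equiv N$. For each $\alpha$, set $f_0=g_N=0$ and, for $1\le j\le N-1$, define the integers
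\[
f_j=f_{j-1}+j\,b_j,\qquad g_j=g_{j+1}+\frac{N!}{j(j+1)}f_j .
\]
They are $O(A)$ for fixed $N$. Pipelining over $\alpha$, the agents record the $f_j$ in $d+N$ rounds, and the $g_j$ in $d+N$ more. During the second pass the root records the integers $g_1+(N-1)g_{N-1}+N!\,b_0$.

Put $\omega_j=jg_j/N!$, with $\omega_0=\omega_N=0$. Then $(j+1)\omega_j-j\omega_{j+1}=f_j$ for $0\le j\le N-1$. Subtracting consecutive identities gives
\[
2\omega_j-\omega_{j-1}-\omega_{j+1}=b_j,\qquad1\le j\le N-1 .
\]
So with $W^o_j=3\sum_\alpha\omega_j(\alpha)A^{-\alpha}$ the residual $\Delta^o$ vanishes away from the root. At the root it equals $-\sum_\alpha(\omega_1+\omega_{N-1}+b_0)(\alpha)A^{-\alpha}$, which is determined by the $d$ integers recorded there.

The rest of the algorithm is unchanged, with $d'=d$. Now $R=(3N-1)d+O(1)$ as $d\to\infty$, and the proof of Theorem~\ref{th:main} gives the claim.
\end{proof}

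For $N=20$ one has $\rho\approx0.967$, and the condition in the theorem of \cite{CFFZ} asks for more than $900$ levels to guarantee any rate between $\rho$ and $1$. The values given by our formulas on the same graph are the following.
\begin{center}
\begin{tabular}{lccc}
\hline
&$M=2$&$M=3$&$M=5$\\
\hline
optimal rate, almost all weights&$0.701$&$0.569$&$0.438$\\
upper bound, weights $1/3$&$0.791$&$0.689$&$0.580$\\
\hline
\end{tabular}
\end{center}

\subsection{Wheels}
Our epochs are very long, since $d=n^p$. Some transient is unavoidable, even when the diameter is two. Consider the \emph{directed wheel}: a directed ring of $N-1$ agents, the rim, each joined in both directions to a hub $o$. The argument below adapts to \eqref{eq:evol} a familiar idea from distributed computing \cite{DS}, in which many long paths share one narrow shortcut.

\begin{proposition}[Transient]\label{prop:wheel}
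On the directed wheel, let $K$ be admissible with all rim weights $K_{j+1,j}\ge1/2$. For every $M$-ary scheme and $1\le t\le(N-1)/4$,
\[
\sup_{\|x_0\|\le1}\|x(t)-\xave\1\|\ge\frac1{30}\,M^{-8t^2/(N-1)} .
\]
\end{proposition}

\begin{proof}
Call the supremum $\varepsilon$, and let $k=\lfloor(N-1)/(4t)\rfloor\ge(N-1)/(8t)$. Take $2k$ disjoint arcs of $2t$ consecutive rim agents. Given $y\in[0,1]^k$, assign the initial state $y_i$ to the first $t$ agents of arc $2i-1$, the state $-y_i$ to the first $t$ agents of arc $2i$, and zero to all other agents. The average is zero.

Let each $y_i$ range over $\lfloor M^{t/k}\rfloor+1$ equally spaced values from $0$ to $1$. There are more than $M^t$ such vectors, so two of them give the hub the same transcript at time $t$. Denote by $\Delta$ the differences between these two runs. Choose an arc with $|\Delta y_i|\ge M^{-t/k}$. Number its agents $1,\dots,2t$, and call $0$ the rim agent before it.

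Given the transcript of the hub, $w_j(t)$ depends only on the initial states of $j$ and of the $t-1$ rim agents before it, by induction on $t$. For $j=0$ and $j=2t$ these states are zero in both runs. Hence $\Delta w(t)$ vanishes at $0$, at $2t$ and at the hub. Define
\[
\varphi_1=1,\qquad\varphi_{j+1}=\varphi_j\Bigl(1+\frac{K_{oj}}{K_{j+1,j}}\Bigr).
\]
Since $\sum_{j\neq o}K_{oj}\le1$, we have $1\le\varphi_j\le e^2$. Since the columns of $K$ sum to zero, $\varphi_jK_{jj}+\varphi_{j+1}K_{j+1,j}=0$. Therefore $\sum_{j=1}^{2t}\varphi_j(K\Delta w(t))_j=0$, and \eqref{eq:displ} gives
\[
tM^{-t/k}\le\Bigl|\sum_{j=1}^{2t}\varphi_j\Delta x_j(0)\Bigr|
=\Bigl|\sum_{j=1}^{2t}\varphi_j\Delta x_j(t)\Bigr|\le4te^2\varepsilon .
\]
The claim follows, because $4e^2<30$.
\end{proof}

Take $t=\lfloor(N-1)/32\rfloor$, with $N\ge33$. On these wheels, any bound $Cr^t$ with $r\le M^{-1/2}$ which holds for all $\|x_0\|\le1$ must have $C\ge M^{t/4}/30$. So the rates of Theorem~\ref{th:main} can require constants which are exponential in $N$.

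\section{Conclusions}\label{sec:outro}
For almost all weights on any strongly connected graph, the best rate of states and estimates in the class of schemes of \cite{CFFZ} is $M^{-N/(2N-1)}$. The spectral radius is therefore not an asymptotic limit for this class, and the gain over ideal communication seen in the simulations of \cite{CFFZ} can be made much larger by a suitable design.

Three questions remain open. First, we do not know whether any admissible $K$ has a strictly worse optimal rate. Rational weights are the natural candidates, and Proposition~\ref{prop:ring} leaves a gap already on the ring. Second, our epochs grow exponentially with the number of cycles, whereas Proposition~\ref{prop:wheel} only forces a transient linear in $N$. Third, our coders depend on the exact value of $K$, and we do not know which rates survive when the weights are uncertain.

\end{document}
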